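# Limits of Model-Free Learning in Dynamic Population Games: A Logarithmic Barrier in Finite Karma Economies

Claude

*Autonomous unpublished manuscript*

## Abstract

Karma economies allocate a scarce resource through repeated auctions in non-tradable tokens. Cederle, Bolognani and Susto bounded the error with which a newcomer learns the Q-function of a Stationary Nash Equilibrium (SNE) by $O(1/\sqrt{N_s}+1/N)$, for $N_s$ samples and $N$ agents. They assume a positive action gap but neither uniqueness nor stability, and their derivation holds the incumbents' state distribution fixed. We determine the best worst-case rate when only the incumbents' policy is fixed and the economy runs without resets. We consider the pay bid to society scheme, with karma in excess of the cap passed to the other agents. First, if the mean karma is bounded away from zero and from the cap, a newcomer who knows the game primitives attains error $O(1/\sqrt{N_s}+1/\sqrt{\log N})$. Second, for every discount factor in $(0,1)$, we construct an economy with a fixed positive action gap in which no algorithm improves on this rate for large $N$. The lower bound holds with unlimited data, and even if the incumbents' policy and the total karma are known.

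## 1 Introduction

In a Karma economy, agents bid tokens for a shared resource, and the payments are returned to the population [2, 3]. Such economies are modeled as Dynamic Population Games (DPGs) [4]. An SNE of a DPG consists of a policy $\pi^*$ and a state distribution $\mu^*$, such that the policy is optimal against the distribution and keeps it invariant.

A deployed economy must accommodate new participants. Cederle et al. [1] study a newcomer who joins at an SNE and runs Deep Q-Networks (DQN). Their Theorem 4.1 gives

$$\|\hat Q-Q^*\|_\infty\le \frac{C_{DQN}}{\sqrt{N_s}}+\frac{C_{MF}}{N}, \tag{1}$$

and they emphasize that no uniqueness or global stability condition is needed. In their proof, the incumbents remain distributed according to $\mu^*$. In a finite economy, however, the incumbents' balances are random, and they feed back on one another through the redistribution. We therefore ask: *how well can a newcomer learn the equilibrium Q-function in the actual $N$-agent economy, without a stability assumption?*

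We answer this for pay bid to society with a karma cap, overflow passed to the other agents, and no resets.

- **An upper bound.** For fixed primitives, known to the learner, and mean karma bounded away from zero and the cap, expected error $O(1/\sqrt{N_s}+1/\sqrt{\log N})$ is attainable at every SNE (Theorem 4.1).
- **A matching lower bound.** For every discount factor in $(0,1)$, there is an economy with a fixed positive action gap in which every algorithm has worst-case error $\Omega(1/\sqrt{N_s}+1/\sqrt{\log N})$ for large $N$ (Theorem 4.2). The population starts within $O(1/N)$ of equilibrium.
- **Loss of the equilibrium.** In that economy, with probability bounded away from zero, the population leaves the SNE within $\log N$ rounds. It then stays near a non-equilibrium distribution for exponentially many rounds (Theorem 4.3).

Thus, in this setting, the term $1/N$ in (1) must be replaced by $1/\sqrt{\log N}$. Accuracy $\epsilon$ can require a population of size $\exp(\Omega(\epsilon^{-2}))$, however much data the newcomer collects.

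## 2 Related Works

**Learning and approximation in mean field games.** The bound (1) combines the DQN analysis of Zhang et al. [15] with a perturbation argument. The closest lower bound is due to Yardim, Goldman and He [6]. For discount factor $\alpha>1/\sqrt2$, they design a Lipschitz game whose stationary equilibrium has $N$-player exploitability $\Omega(N^{-\log_2(1/\alpha)})$. We share their idea of letting unstable dynamics amplify sampling noise. Their bound concerns a different error criterion, is polynomial in $N$, and uses a transition kernel built for the purpose. Ours is logarithmic and tight, applies to all learning algorithms, and arises within a Karma mechanism.

Gast, Latella and Massink [7] prove $O(1/N)$ mean field accuracy for smooth dynamics, over finite horizons and also in steady state under a unique exponentially stable attractor. Benaïm and Le Boudec [8] showed that a mean field fixed point need not describe long-run behavior. Logarithmic escape times from unstable points are classical [9]. Logarithmic minimax rates also occur for McKean–Vlasov models [12], where they come from deconvolution.

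**Mechanisms for fair resource allocation.** Existence of Karma equilibria is studied in [3, 4]. In scrip systems with threshold policies, the token distribution concentrates near a single point [11]. Theorem 4.3 shows that a Karma SNE can fail to retain the population even under its own policy. We are not aware of an earlier minimax characterization of the newcomer's problem.

## 3 Preliminaries

We write $\|\cdot\|$ for the $\ell_1$ norm and $F'$ for the Jacobian of a map $F$. For $s\ge0$, let $S_s$ be the random variable with values in $\{\lfloor s\rfloor,\lfloor s\rfloor+1\}$ and mean $s$. Positive constants $c,C$ may change between lines and never depend on $N$ or $N_s$.

**Karma Economies.** The *primitives* are a finite set $\mathcal U$ of positive urgencies, an irreducible chain $\phi$ on $\mathcal U$, a cap $K$, and a discount factor $\alpha\in(0,1)$. An agent has state $(u,k)\in\mathcal X=\mathcal U\times\{0,\dots,K\}$ and bids $a\in\{0,\dots,k\}$. A policy $\pi$ and a distribution $\mu$ induce a bid distribution $\nu$ and winning probabilities

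$$\gamma[a](\mu)=\sum_{a'<a}\nu[a']+\tfrac12\nu[a].$$

A winner earns $u$ and keeps $y=k-a$. A loser earns nothing and keeps $y=k$. Given a *dividend* $s$, the next balance is

$$k^+=\min(K,\,y+S_s),$$

and the urgency moves independently according to $\phi$. Call this decision process $\mathrm{MDP}(\gamma,s)$.

Let $\Phi_s(\mu)$ be the distribution after one step of $\mathrm{MDP}(\gamma(\mu),s)$ from $\mu$ under $\pi$. If the mean karma $\bar k(\mu)$ is below $K$, a unique dividend $s(\mu)$ conserves it (Appendix A.1). The population map is $F(\mu)=\Phi_{s(\mu)}(\mu)$.

When the cap does not bind, this is the pay bid to society kernel of [1], which does not specify what happens at the cap. We pass the overflow to the agents who have room for it, as in the experiments of [5].

An SNE is a pair $(\mu^*,\pi^*)$ such that $F(\mu^*)=\mu^*$ under $\pi^*$, and $\pi^*$ is optimal in the *equilibrium MDP*, $\mathrm{MDP}(\gamma(\mu^*),s(\mu^*))$. Let $Q^*$ be its optimal Q-function. The SNE has *action gap at least $\delta$* if, at every state, the best bid exceeds all others in $Q^*$ by at least $\delta$. A positive gap is Assumption 4.1 of [1].

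**The finite economy.** There are $N$ agents, with $N$ even. In each round they are paired uniformly at random, and the higher bid wins, with fair tie-breaking. The payments are handed out in passes, each giving one unit to every agent below the cap. The last, incomplete pass serves a uniformly random subset of those eligible. The realized dividend $\hat s_t$ is the number of complete passes plus the fraction served in the last one. Urgencies are then updated independently. Let $\hat\mu_t$ be the empirical state distribution.

**Learners.** One agent is the newcomer, and the others always follow $\pi^*$. The newcomer observes her own states, outcomes and realized rewards. She may use any randomized, history-dependent bidding rule, and outputs $\hat Q$ after $N_s$ rounds. Her algorithm may depend on the primitives, $N$ and $N_s$.

## 4 Minimax Learning for a Novel Agent in a Finite Karma Economy

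Fix a compact interval $I\subset(0,K)$.

**Definition 4.1.** An *instance* is an SNE with $\bar k(\mu^*)\in I$, together with initial states satisfying

$$\bar k(\hat\mu_0)=\bar k(\mu^*),\qquad \|\hat\mu_0-\mu^*\|\le 3K|\mathcal X|/N .$$

Such states exist whenever $N\bar k(\mu^*)$ is an integer: round $N\mu^*$, then correct the total karma by at most $K|\mathcal X|$ unit changes.

We state a preliminary lemma and then the main results. All proofs are in the appendix.

**Lemma 4.1.** *Fix the primitives and $\kappa$ with $\max I\le\kappa<K$. The following hold uniformly over policies and learners, for mean karma at most $\kappa$.*

*(a) The maps $\gamma$, $s$ and $F$ are $L$-Lipschitz, for some $L\ge2$.*

*(b) Given the past and the newcomer's bid, each of $\xi_{t+1}=\hat\mu_{t+1}-F(\hat\mu_t)$ and $\hat s_t-s(\hat\mu_t)$ exceeds $z$ in norm with probability at most $C\exp(-cNz^2)$. The same holds for the deviation of the empirical distribution from its mean field value just before the urgency update.*

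*(c) The conditional law of the newcomer's outcome and next state is within $C/\sqrt N$, in total variation, of that in $\mathrm{MDP}(\gamma(\hat\mu_t),s(\hat\mu_t))$.*

*(d) Let $c_1=1/(4\log L)$. In any instance, her history over at most $c_1\log N$ rounds is within $CN^{-1/4}$, in total variation, of her history in the equilibrium MDP.*

**Theorem 4.1.** *For all primitives and every $I$, there is a constant $C$ such that, for all even $N$ and all $N_s\ge1$, some learner satisfies*

$$\mathbb E\|\hat Q-Q^*\|_\infty\le C\left(\frac1{\sqrt{N_s}}+\frac1{\sqrt{\log N}}\right)$$

*in every instance.*

**Theorem 4.2.** *For every $\alpha\in(0,1)$, there are primitives with discount factor $\alpha$ and six urgency levels, an interval $I$, a deterministic policy $\pi$, and constants $c,\delta>0$ with the following property. For every sufficiently large even $N$ and every $N_s\in\{1,2,\dots,\infty\}$, there are two instances with policy $\pi$, equal mean karma, and action gap at least $\delta$, such that every learner has*

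$$\mathbb E\|\hat Q-Q^*\|_\infty\ge c\left(\frac1{\sqrt{N_s}}+\frac1{\sqrt{\log N}}\right)$$

*in at least one of them.*

**Theorem 4.3.** *In the economy of Theorem 4.2, there is a distribution $\mu^\circ$, against which $\pi$ is not optimal, with the following property. For every $\epsilon>0$ there is $c>0$ such that, for all sufficiently large even $N$, some instance with policy $\pi$ and action gap at least $\delta$ satisfies $s(\mu^\circ)>s(\mu^*)+11$ and*

$$\mathbb P\big(\|\hat\mu_t-\mu^\circ\|\le\epsilon\ \text{ for all }\log N\le t\le \exp(cN)\big)\ge c,$$

*whatever the newcomer does.*

The primitives and $\delta$ do not depend on $N$, so the condition $N>2C_{MF}/\delta$ of [1] holds for large $N$. The case $N_s=\infty$ covers DQN with any replay buffer and training length.

## 5 A Karma Economy That Forgets Its Equilibrium

The lower bound uses two unstable equilibria of the same economy, at distance of order $\Delta$. With constant probability, the population leaves either of them after $O(\log N)$ rounds and moves to a common attractor, where its origin is forgotten. Before it leaves, the newcomer gains information of order $\Delta^2\log N$.

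There is one obstacle. The newcomer also sees *when* the population leaves. If the two growth rates differed by order $\Delta$, the departure times would differ by order $\Delta\log N$ and reveal the origin. We therefore tune the economy so that the growth rates agree up to $O(\Delta^2)$.

**Construction.** Let $K=2M+2$. The urgency levels, their transitions and the policy $\pi$ are as follows.

| Level | Next level (probability) | Bid at balance $k$ |
|---|---|---|
| $\mathsf A$ | $\mathsf B\ (\eta)$, $\mathsf X\ (\zeta)$, $\mathsf Y\ (1-\eta-\zeta)$ | $k$ |
| $\mathsf B$ | $\mathsf Y$ | $k$ |
| $\mathsf Y$ | $\mathsf Z$ | $(k-M-2)^+$ |
| $\mathsf Z$ | $\mathsf A$ | $(k-M-2)^+$ |
| $\mathsf X$ | $\mathsf D$ | $(k-M-2)^+$ |
| $\mathsf D$ | $\mathsf D\ (\theta)$, $\mathsf B\ (\theta)$, $\mathsf Y\ (1-2\theta)$ | $\max\{a\in\mathcal J:a\le k\}$ |

Here $\mathcal J=\{0,1,M-2,M-1,M,M+1,M+2,K\}$. We call $\mathsf A,\mathsf B$ *spenders* and $\mathsf X,\mathsf Y,\mathsf Z$ *savers*. The rare levels $\mathsf X,\mathsf D$ ensure that every bid is used, which will give a positive action gap at every state.

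The instability comes from ties. At dividend $M+f$, with $0<f<1$, a fraction $1-f$ of those who have just spent everything hold exactly $M$. Savers at the cap also bid $M$. If $f$ rises, fewer $\mathsf B$ agents tie with savers. More of them win and pay about $M$, which raises the dividend again.

The map $F$ does not depend on the numerical urgency values. We first fix the dynamics and then choose values that make $\pi$ optimal.

**Proposition 5.1.** *For all large $M$, all $\theta\in(0,\frac12)$ and all sufficiently small $\zeta\ge0$, there are $\eta\in(0,300/M)$, $f_0\in(0,1)$, and a smooth curve of fixed points $\mu_f$ of $F$, defined for $f$ near $f_0$ and with $s(\mu_f)=M+f$, such that:*

1. *At $f_0$, the function $\bar k(\mu_f)$ has zero first derivative and nonzero second derivative, while $(\gamma[M-2]-\gamma[M-3])(\mu_f)$ has nonzero derivative.*
2. *$F'(\mu_f)$ has a simple eigenvalue $\lambda_f\in(3,5)$, all its other eigenvalues have modulus below $2$, and $d\lambda_f/df=0$ at $f_0$.*
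3. *The left eigenvector $\ell$ for $\lambda=\lambda_{f_0}$ satisfies $\ell(\mathbf 1_{(\mathsf B,k)}-\mathbf 1_{(\mathsf Y,k)})\ne0$ for some $k\in\{M,M+1\}$.*
4. *There is a fixed point $\mu^\circ$, with dividend in $(M+12,M+13)$, at which $F'$ has spectral radius below $1$ on perturbations that preserve mass and mean karma. For a suitable right eigenvector $e$ for $\lambda$, the curve*
$$h(z)=\lim_{n\to\infty}F^n(\mu_{f_0}+z\lambda^{-n}e),\qquad z\ge0,$$
*tends to $\mu^\circ$ as $z\to\infty$.*

*The quantities $\eta,f_0,\mu_{f_0}$ are continuous in $\zeta$, and at $\zeta=0$ they do not depend on $\theta$.*

**Proposition 5.2.** *Fix $\alpha\in(0,1)$ and a large $M$. If $\theta>0$ and then $\zeta>0$ are small enough, there are positive urgency values and $\delta>0$ such that $(\mu_f,\pi)$ is an SNE with action gap at least $\delta$ for all $f$ near $f_0$. Its bid distribution has full support.*

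We choose $M$, $\theta$ and $\zeta$ in this order, so that both propositions apply and

$$4(\eta+\theta)+(2K+4)(\theta+2\zeta)\le\tfrac12. \tag{2}$$

**Discussion and Limitations.** The example has a large cap that binds often, and widely separated urgencies. It does not show that the economies simulated in [1] are unstable. It also leaves (1) untouched as a statement about a population whose distribution is held fixed. Our rates are sharp in $N$ and $N_s$ for the worst case, and we do not optimize the constants.

## 6 Conclusions

In the finite Karma economies studied here, the optimal worst-case rate for learning the equilibrium Q-function without resets is $1/\sqrt{N_s}+1/\sqrt{\log N}$. A positive action gap does not improve it. Guarantees that are polynomial in $N$ therefore need a further hypothesis, such as stability of the population map. Whether the barrier persists for independent urgencies, or for a cap that rarely binds, remains open.

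**Broader Impact.** A designer who computes a Karma equilibrium should also check the spectrum of $F'(\mu^*)$. Strict individual incentives alone do not keep the population at that equilibrium.

## References

[1] M. Cederle, S. Bolognani, G. A. Susto. Towards model-free learning in dynamic population games: An application to Karma economies. arXiv:2605.11042, 2026.

[2] A. Censi, S. Bolognani, J. G. Zilly, S. S. Mousavi, E. Frazzoli. Today me, tomorrow thee: Efficient resource allocation in competitive settings using karma games. arXiv:1907.09198, 2019.

[3] E. Elokda, S. Bolognani, A. Censi, F. Dörfler, E. Frazzoli. A self-contained karma economy for the dynamic allocation of common resources. *Dynamic Games and Applications*, 2024.

[4] E. Elokda, S. Bolognani, A. Censi, F. Dörfler, E. Frazzoli. Dynamic population games: A tractable intersection of mean-field games and population games. *IEEE Control Systems Letters*, 2024.

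[5] E. Elokda, S. Bolognani, F. Dörfler, H. H. Nax. Dynamic resource allocation with karma: An experimental study. arXiv:2404.02687.

[6] B. Yardim, A. Goldman, N. He. When is mean-field reinforcement learning tractable and relevant? *AAMAS*, 2024.

[7] N. Gast, D. Latella, M. Massink. A refined mean field approximation of synchronous discrete-time population models. arXiv:1807.08585, 2018.

[8] M. Benaïm, J.-Y. Le Boudec. A class of mean field interaction models for computer and communication systems. *Performance Evaluation*, 2008.

[9] Y. Kifer. The exit problem for small random perturbations of dynamical systems with a hyperbolic fixed point. *Israel Journal of Mathematics*, 1981.

[10] X. Cabré, E. Fontich, R. de la Llave. The parameterization method for invariant manifolds I. *Indiana University Mathematics Journal*, 2003.

[11] I. A. Kash, E. J. Friedman, J. Y. Halpern. An equilibrium analysis of scrip systems. arXiv:1204.2942.

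[12] D. Belomestny, V. Pilipauskaitė, M. Podolskij. Semiparametric estimation of McKean–Vlasov SDEs. arXiv:2107.00539.

[13] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[14] C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.

[15] S. Zhang et al. On the convergence and sample complexity analysis of deep Q-networks with ε-greedy exploration. *NeurIPS*, 2023.

## A Appendix

Appendix A.1 proves the upper bound. Appendices A.2–A.4 establish the two propositions, and A.5–A.6 prove the lower bound and Theorem 4.3.

### A.1 Complete derivations for Lemma 4.1 and Theorem 4.1

*Proof of Lemma 4.1.* (a) Let the post-payment balance $y$ have any law with mean at most $\bar k\le\kappa$. The function $s\mapsto\mathbb E\min(K,y+S_s)$ is continuous and nondecreasing. It is at most $\bar k$ at $0$ and equals $K$ at $K$. Its right derivative is $\mathbb P(y+\lfloor s\rfloor<K)$, which is at least $(K-\kappa)/K$ wherever the function is at most $\kappa$. The conserving dividend is therefore unique, and Lipschitz in $\bar k$ and the law of $y$. That law is quadratic in $\mu$, which gives (a).

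(b) Generate the matching from a uniform permutation. The post-payment state counts have means within $O(1)$ of their mean field values. They change by $O(1)$ under a transposition, or under a change of one bid or coin. Bounded differences [14] gives the stated tails for the post-payment distribution.

The realized dividend solves the conservation equation for this empirical distribution, so the Lipschitz bound above gives its tails. Given the payments, each agent's next balance has the law of $\min(K,y+S_{\hat s_t})$. The counts after the last pass, and after the urgency update, again have bounded differences.

(c) The newcomer's winning probability is within $O(1/N)$ of $\gamma[a](\hat\mu_t)$. The laws of $S_s$ and $S_{s'}$ are within $|s-s'|$ in total variation. Now use (b).

(d) Parts (a) and (b) give $\mathbb E\|\hat\mu_t-\mu^*\|\le CL^t/\sqrt N$. Couple the two histories round by round using (c), and sum over $t<c_1\log N$. ∎

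*Proof of Theorem 4.1.* We first show that the equilibrium dividend is bounded below. If it were zero, nobody would pay. Every bid in the support of $\nu$ wins with positive probability, so all agents in the support of $\mu^*$ would bid zero forever. An agent with positive karma would then gain by bidding $1$ once, a contradiction. The SNEs with mean karma in $I$ form a compact set, so $s(\mu^*)\ge s_0>0$ on this set.

Let $n=\min(N_s,\lfloor c_1\log N\rfloor)$. The claim is trivial for bounded $n$. Otherwise the learner repeats the following *sweep*.

1. For each $a=0,\dots,K$, bid zero until the balance is $K$, then bid $a$ and record the outcome.
2. Return to balance $K$, bid $K$ until winning, and record the next balance.

In the equilibrium MDP, successive sweeps give independent, bounded, unbiased samples of $\gamma$ and $s$. A zero bid below the cap raises the balance with probability at least $\min(1,s_0)$, and $\gamma[K]\ge\frac12$. The duration of each sweep thus has a uniform exponential tail, conditionally on the past. For small $c$, the first $\lfloor cn\rfloor$ sweeps finish within $n$ rounds, except with probability $C\exp(-cn)$.

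The learner averages these samples and outputs the optimal Q-function of $\mathrm{MDP}(\hat\gamma,\hat s)$. If the sweeps have not finished, she outputs zero. Rewards and transitions are Lipschitz in $(\gamma,s)$, and so is the optimal Q-function, by Bellman contraction as in [1]. Her expected error is at most $C/\sqrt n$ in the equilibrium MDP. Lemma 4.1(d) adds at most $CN^{-1/4}$. ∎

### A.2 Leaving an unstable fixed point

The curve below is Poincaré's parametrization of a strong unstable manifold; see [10]. We need a version that allows noise.

**Lemma A.1.** *Let $F$ be $C^2$ near a fixed point $\mu$. Suppose $J=F'(\mu)$ has a simple eigenvalue $\lambda>3$ and all other eigenvalues have modulus below $2$. Let $e,\ell$ be right and left eigenvectors for $\lambda$, and let $w$ be a vector, with $\ell e=\ell w=1$. There are $r,C>0$ such that:*

*(a) The limit $h(z)=\lim_nF^n(\mu+z\lambda^{-n}e)$ exists for $0\le z\le r$, with $h(z)=\mu+ze+O(z^2)$ and $F(h(z/\lambda))=h(z)$.*

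*(b) For each $\epsilon>0$ there is $\epsilon'>0$ with the following property. If $0<\sigma\le\epsilon'$ and*

$$m_0=\mu+\sigma w+\xi_0,\qquad m_{t+1}=F(m_t)+\xi_{t+1},\qquad \sum_t3^{-t}\|\xi_t\|\le\epsilon'\sigma,$$

*then $\|m_t-h(\sigma\lambda^t)\|\le C\sigma2^t+\epsilon\sigma\lambda^t$ whenever $\sigma\lambda^t\le r$.*

*The constants are uniform, and $h$ varies continuously, under small changes of the data, with $F$ in the $C^2$ topology.*

*Proof.* Use an equivalent norm in which $J$ has norm $\lambda$ and its restriction to $\ker\ell$ has norm at most $2$. Within distance $d$ of $\mu$, the map $F$ is $(\lambda+Cd)$-Lipschitz. For any fixed $C'$ and small enough $r$,

$$\prod_{i=j}^{t-1}(\lambda+C'\sigma\lambda^i)\le2\lambda^{t-j}\qquad\text{when }\sigma\lambda^t\le r.$$

By induction, the sequences considered stay within $O(\sigma\lambda^t)$ of $\mu$, and an error introduced at time $j$ is amplified by at most $2\lambda^{t-j}$.

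Since $F(\mu+ze)=\mu+\lambda ze+O(z^2)$, consecutive terms in (a) differ by $O(z^2\lambda^{-n})$. The convergence is uniform, which proves (a) and the continuity.

For (b), fix $n$. For $t\le n$, linearization gives

$$m_t-h(\sigma\lambda^t)=\sigma J^t(w-e)+O_n(\epsilon'\sigma),$$

and $w-e\in\ker\ell$. For $t>n$, the amplification bound gives an error of at most $(C(2/3)^n+C_n\epsilon')\sigma\lambda^t$. Choose $n$ large and then $\epsilon'$ small. ∎

Near a distribution with non-integer dividend, the Karma map is rational, so it extends smoothly to signed perturbations. At such a fixed point, $F'$ acts on the coordinates outside the support by a substochastic matrix. Hence $e$ vanishes there, and $h(z)$ is a probability vector. We extend $h$ to all $z\ge0$ by $h(\lambda z)=F(h(z))$. Mean karma is constant along $h$, because $F$ conserves it.

### A.3 Complete derivation for Proposition 5.1

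**Step 1: an invariant set for $\zeta=0$.** Put

$$\eta=\frac{36g}{5M},\qquad \omega=\frac1{3+\eta},\qquad p=1-\frac{\omega}{2-\eta\omega},$$

where $g>0$ is a parameter. Call a balance *poor* if it lies in $[M,M+16]$, and *rich* if it lies in $\{K-2,K-1,K\}$. Let $\mathcal L$ be the set of distributions such that:

- the levels $\mathsf A,\mathsf B,\mathsf Y,\mathsf Z$ have masses $\omega,\eta\omega,\omega,\omega$;
- all $\mathsf A$ agents hold $K$;
- a fraction $p$ of the $\mathsf B$ agents are poor, and the rest hold $K$;
- the $\mathsf Y$ agents are poor or rich, and the $\mathsf Z$ agents are rich.

On $\mathcal L$, the bid $K$ wins with probability $1-\frac12(\omega+\eta\omega(1-p))=p$. For dividends in $[M,M+16]$, winning spenders become poor and everyone else becomes rich. Losing $\mathsf A$ agents and all $\mathsf Z$ agents end at $K$. Thus $\mathcal L$ is invariant.

If spenders always beat savers, the next poor mass would be $P_0=(1-4\omega^2)/2$. The only exception is a tie between a $\mathsf B$ agent holding $M$ and a saver holding $K$. Write the poor mass as $P_0-\tau/M$, and use these coordinates on $\mathcal L$:

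- the number $\tau$;
- the laws $\beta_{\mathsf B},\beta_{\mathsf Y}$ of $k-M$ among the poor $\mathsf B$ and poor $\mathsf Y$ agents;
- the four masses of $\mathsf Y$ and $\mathsf Z$ agents at $K-2$ and $K-1$.

If $\rho$ is the mass of savers at $K$, counting the ties gives

$$\tau^+=\tfrac{18}{5}\,g\,\omega p\,\beta_{\mathsf B}[0]\,\rho. \tag{3}$$

At dividend $M+f$, both new laws $\beta$ are the law of $S_f$. A poor $\mathsf Y$ agent or a losing poor $\mathsf B$ agent, holding $M+j$, moves to $K-(2-j-S_f)^+$. All other agents who become rich move to $K$. Finally, $f$ is determined by conservation of

$$\Lambda:=\bar k-K+MP_0=\tau+\sum_{k\text{ poor}}(k-M-2)\mu[u,k]-\sum_{k\text{ rich}}(K-k)\mu[u,k], \tag{4}$$

where the sums also run over $u$.

In these coordinates the dimension is fixed, and $M$ enters only through $1/M$. The conservation equation has slope in $f$ at least the new poor mass, which tends to $5/18$. So $F$ extends to $1/M=0$, jointly continuously for $f\in(0,16)$ and smoothly for non-integer $f$.

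**Step 2: the limit $M=\infty$.** Now $\omega=\frac13$, $p=\frac56$, and the poor mass is $\frac5{18}$. For independent $S_f,S_{f'}$, define

$$b(f,f')=\mathbb E(2-S_f-S_{f'})^+,\qquad \chi(f,f')=\mathbb P(S_f+S_{f'}\ge2).$$

After two steps, the state is determined by the last two dividend offsets $f_t,f_{t-1}$ and the conserved quantity $\Gamma=\frac{18}5\Lambda+2$. Moreover,

$$\rho=\tfrac23-\tfrac5{18}-\tfrac5{18}(1-\chi)=\tfrac5{18}\left(\tfrac25+\chi(f_t,f_{t-1})\right).$$

Equations (3) and (4) become

$$f_{t+1}-b(f_{t+1},f_t)+g(1-f_t)^+\left(\tfrac25+\chi(f_t,f_{t-1})\right)=\Gamma. \tag{5}$$

When the three offsets lie in $[0,1]$, this reads

$$2f_{t+1}+f_t+g(1-f_t)\left(\tfrac25+f_tf_{t-1}\right)=\Gamma+2. \tag{6}$$

*Properties 1 and 2.* The fixed point with offset $f$ has $\Gamma+2=\psi(f)$, where

$$\psi(f)=3f+g(1-f)\left(\tfrac25+f^2\right),\qquad \psi'(f)=3-gq(f),\qquad q(f)=\tfrac25-2f+3f^2.$$

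The nonzero eigenvalues of $F'$ there are $1$, from the conserved quantity, and the roots of

$$\Pi_f(z)=2z^2+\left(1-g\left(\tfrac25-f+2f^2\right)\right)z+gf(1-f).$$

Note that $\Pi_f(1)=\psi'(f)$. On the curve $g=3/q(f)$, where $\psi'=0$, the roots are therefore $1$ and $\lambda=3f(1-f)/(2q(f))$. Differentiating at fixed $g$, and then evaluating on this curve, gives

$$\frac1g\,(\partial_f\Pi_f)(\lambda)=(1-4f)\lambda+1-2f=\frac{4-13f-5f^2}{10\,q(f)}. \tag{7}$$

This has a simple zero at $f_*=(\sqrt{249}-13)/10$. The corresponding values are

$$f_*=0.27797\ldots,\qquad g_*=39.54\ldots,\qquad \lambda=3.968\ldots,\qquad \Gamma_*=12.46\ldots.$$

Hence $\partial_f\Lambda=\partial_f\lambda_f=0$ at $(f_*,g_*)$. These two equations have a nonsingular Jacobian in $(f,g)$, because $\partial_g\psi'\ne0$ and the zero in (7) is simple. Also $\psi''(f_*)=2g_*(1-3f_*)>0$, and $\gamma[M-2]-\gamma[M-3]=\frac5{36}(1-f)^2$ has nonzero derivative.

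*Property 3.* In our coordinates, the perturbation

$$\eta\omega p\left[(\mathbf 1_{(\mathsf B,M)}-\mathbf 1_{(\mathsf Y,M)})-(\mathbf 1_{(\mathsf B,M+1)}-\mathbf 1_{(\mathsf Y,M+1)})\right]$$

converges to a change of $\beta_{\mathsf B}$ alone. By (3) and (4), this changes $f_{t+1}$ but neither $f_t$ nor $\Gamma$. In the $(f_{t+1},f_t)$ plane, the eigenvectors are $(1,1)$ and $(\lambda,1)$, and $(1,0)$ has a nonzero component along the second. So $\ell$ does not annihilate this perturbation.

*Property 4.* If $f_t\ge1$ and $\Gamma$ is near $\Gamma_*$, then (5) gives $f_{t+1}=\Gamma$. This yields a fixed point $\mu^\circ$ with offset $\Gamma_*\in(12,13)$. Near it, $F^2$ depends only on $\Gamma$, so the spectral radius at fixed mean karma is zero.

Orient $e$ so that the offset increases, and put $v_t=f_t-f_*$ along an orbit in $h$. By Lemma A.1(a), $0<v_{t-1}\le v_t/2$ sufficiently early in the orbit. As long as the offsets are at most $1$, equation (6) gives

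$$2(v_{t+1}-v_t)=g_*\left[f_t(1-f_t)(v_t-v_{t-1})-v_t^2(1-3f_*-v_t)\right].$$

For $f_t\in[f_*,\frac12]$, we have $f_t(1-f_t)\ge0.2$ and $v_t(1-3f_*-v_t)<0.01$. The right side is then at least $0.09g_*v_t$, so $v_{t+1}\ge2v_t$. For $f_t>\frac12$, we have $v_t>0.22$ and $1-3f_*<0.17$. The sequence then keeps increasing, by at least a fixed amount per step.

So the offset reaches or exceeds $1$ in finite time, and equals $\Gamma_*$ from the next step on. Throughout, (5) gives $f_t\le\Gamma_*+2<15$, so the orbit stays in the domain of Step 1.

**Step 3: large finite $M$, within $\mathcal L$.** At $M=\infty$, the third iterate of $\Phi_s$ is constant. The implicit function theorem therefore continues its fixed point $\mu_f$ smoothly in $(f,g,1/M)$. This point is a probability vector, because it attracts nearby probability vectors under $\Phi_s$. It is also a fixed point of $F$.

The simple eigenvalue $\lambda_f$ is smooth in the parameters. By the nonsingularity in Step 2, we can solve $\partial_f\Lambda=\partial_f\lambda_f=0$ for $(f_0,g)$ near $(f_*,g_*)$. In particular, $\eta<300/M$. The remaining assertions of properties 1–3 are open conditions.

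The attracting fixed point also persists. It has a neighborhood of fixed size in which every orbit converges geometrically to the fixed point with the same mean karma. At $M=\infty$, a fixed iterate of $F$ sends the compact arc $h([r/5,r])$ into this neighborhood. By continuity, the same holds for large $M$. Since $\lambda<5$, the iterates of this arc cover $h([r/5,\infty))$. This proves property 4 within $\mathcal L$.

**Step 4: all perturbations, and $\zeta>0$.** Fix $M$ and $\theta$. At $\zeta=0$, consider the Jacobians of $F$ and $\Phi_s$ on the full space, at $\mu_f$ or $\mu^\circ$. They are block triangular, with three blocks besides the one on $\mathcal L$.

- The masses of states excluded from $\mathcal L$ evolve by a substochastic matrix. It is transient, since every agent eventually reaches $(\mathsf A,K)$.
- The urgency marginal on $\{\mathsf A,\mathsf B,\mathsf Y,\mathsf Z\}$ evolves by $\phi$. This chain is aperiodic, having cycles of lengths $3$ and $4$.
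- With these fixed, $\mu^+[\mathsf B,K]=\frac12\eta\omega(\omega+\mu[\mathsf B,K])$.

On perturbations of total mass zero, each block has spectral radius below $1$. Thus properties 1–4 hold on the full space at $\zeta=0$, and $\Phi_s$ is locally attracting there. The argument of Step 3, with $\zeta$ in place of $1/M$, extends them to small $\zeta>0$. It also gives the stated continuity. ∎

### A.4 Complete derivation for Proposition 5.2

**Full support.** Let $\zeta>0$. Every bid in the support both wins and loses with positive probability, and both dividends $M$ and $M+1$ occur. The support of $\mu_{f_0}$ therefore contains the path

$$(\mathsf A,K)\to(\mathsf X,M+1)\to(\mathsf D,K-1)\to(\mathsf D,K-2)\to\dots\to(\mathsf D,M+1).$$

Exiting to $\mathsf B$ or $\mathsf Y$ along this path gives both levels every balance in $[M+1,K-2]$. A loss at $(\mathsf D,M+1)$ gives them $K-1$, and the transitions from $\mathsf A$ give them $M$ and $K$. So $\mathsf B$ agents use all bids in $[M,K]$, and $\mathsf Y$ agents use all bids in $[0,M]$.

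**An auxiliary problem for $\mathsf D$.** Consider $\mathrm{MDP}(\gamma(\mu_{f_0}),M+f_0)$ with a single urgency $1$ and discount factor $\alpha\theta$. Let $U$ be the value of the $\mathsf D$ bidding rule. We claim that $U$ is strictly increasing on $[M,K]$, and that this rule is the unique maximizer of its own Q-function.

These are finitely many strict inequalities, so it suffices to prove them at $\zeta=0$. There $\nu$ has support $\{0,M-2,M-1,M,M+1,K\}$. Thus $\gamma[a]>\gamma[a-1]$ exactly when $a\in\mathcal J\setminus\{0\}$. Choose $\theta$ so that $\theta/(1-\theta)$, which bounds every continuation value, is below all these increments.

Then bids below the prescribed one are strictly worse. Also $U(k+1)>U(k)$ whenever the prescribed bid increases. For the remaining balances $M+2\le k\le K-2$, a loss leads to $K$, so

$$U(k+1)-U(k)=\alpha\theta\,\gamma[M+2]\;\mathbb E\big[U(k-1+S_{f_0})-U(k-2+S_{f_0})\big]>0$$

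by induction. A bid above the prescribed one wins equally often and leaves less karma. The prescribed bid leaves at most $M-1$, so this loss is strictly costly. The claim follows.

**Two criteria.** Fix a small $\zeta>0$, and let $\gamma_*>0$ be the least increment of $\gamma(\mu_{f_0})$. Let $V_u(k)$ be the value of $\pi$, and set

$$W_u(y)=\alpha\sum_{u'}\phi[u'|u]\;\mathbb E\,V_{u'}\big(\min(K,y+M+S_{f_0})\big).$$

This is constant for $y\ge M+2$, and it involves only balances in $[M,K]$. The Q-function of $\pi$ is

$$u\gamma[a]+\gamma[a]W_u(k-a)+(1-\gamma[a])W_u(k).$$

Write $\operatorname{osc}$ for maximum minus minimum, taken over $[M,K]$ in the case of $V_u$.

- *Spenders.* If $u\gamma_*>\operatorname{osc}W_u$, then $a=k$ is the unique maximizer.
- *Savers.* Suppose that all increments on $[M,K]$ of the successor level's value exceed $u/(\alpha(1-f_0))$. Then all increments of $W_u$ on $[0,M+2]$ exceed $u$. Bids above $(k-M-2)^+$ yield less than $W_u(k)$, while the others yield $W_u(k)+u\gamma[a]$. So $(k-M-2)^+$ is the unique maximizer.

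**Choice of urgencies.** Take $u_{\mathsf Z}=1$, and distinct $u_{\mathsf X},u_{\mathsf Y}\in(0,\alpha(1-f_0)\gamma_*)$.

From $(\mathsf Y,k)$ with $k\ge M$, the policy reaches $(\mathsf A,K)$ in exactly two rounds. Hence $\operatorname{osc}V_{\mathsf Y}\le2$, whatever the other urgencies are. Taking $u_{\mathsf B}=3/\gamma_*$ satisfies the criterion for $\mathsf B$, and gives $\operatorname{osc}V_{\mathsf B}\le u_{\mathsf B}+2$.

The time and destination of the exit from $\mathsf D$ do not depend on karma. Up to an additive constant, the value and Q-function at $\mathsf D$ are therefore $u_{\mathsf D}$ times those of the auxiliary problem, plus $O(u_{\mathsf B})$. Take $u_{\mathsf D}$ so large that the $\mathsf D$ rule is the unique maximizer and the increments of $V_{\mathsf D}$ on $[M,K]$ exceed $\gamma_*$. This also satisfies the criterion for $\mathsf X$.

Now $\operatorname{osc}W_{\mathsf A}$ is bounded independently of $u_{\mathsf A}$, and the increments of $V_{\mathsf A}$ are at least $u_{\mathsf A}\gamma_*-\operatorname{osc}W_{\mathsf A}$. A large $u_{\mathsf A}$ satisfies the criteria for both $\mathsf A$ and $\mathsf Z$. The increments of $V_{\mathsf Z}$ then exceed $1$ below $M+2$, and are at least $\gamma_*$ from $M+2$ on. This satisfies the criterion for $\mathsf Y$.

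So $\pi$ is the unique maximizer of its own Q-function at every state. It is therefore optimal, with a positive action gap. By continuity, the gap is uniform for $f$ near $f_0$. ∎

### A.5 Forgetting at the attractor

By property 4, each mean karma close to $\bar k(\mu^\circ)$ has an attracting fixed point close to $\mu^\circ$. In a suitable norm, $F$ contracts uniformly near these points on each level set of $\bar k$.

**Lemma A.2.** *Consider two copies of the finite economy with the same mean karma, which tends to $\bar k(\mu^\circ)$ as $N\to\infty$. Suppose both are within $2N^{-1/3}$ of the corresponding attractor $\mu_N^\circ$, and the newcomer has the same deterministic algorithm and history in both. Then they can be coupled so that her histories agree forever, with probability $1-o(1)$ uniformly over learners.*

*Proof.* Relabel the incumbents so that at most $CN^{2/3}$ of them have different states in the two copies. Use the same matching and tie-breaking coins. Serve the last redistribution pass in a common uniformly random order.

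Run each agent's two urgency chains independently until they meet, and together afterwards. As $\phi$ is irreducible and aperiodic, the number $D^u_t$ of urgency disagreements is nonincreasing, with $\mathbb ED^u_t\le CN^{2/3}\exp(-ct)$.

Stop the coupling if any of the following happens:

- either population leaves a small fixed neighborhood of $\mu_N^\circ$;
- either realized dividend leaves $(M+12,M+13)$;
- the newcomer meets an agent whose two states differ, or ends a round with different balances.

Over $T=\lceil\log^2N\rceil$ rounds, the first two events have probability $o(1)$, by contraction and Lemma 4.1(b).

In round $t$, agent $i$ holds $z_i=\min(K,y_i+M+12)$ before the last pass. Suppose these balances differ between the copies for $d$ agents, and their totals differ by $d'$. Among the eligible agents whose $z_i$ agree, the recipients in the two copies form initial segments of the same order. Their lengths differ by at most $d+d'$. So at most

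$$D^k_{t+1}:=2d+d'$$

balances differ after the round. Let $D^k_0$ count the initial karma disagreements, and set $D^k_t=0$ after stopping.

A pair with no disagreement contributes nothing to $2d+d'$, and any pair contributes at most $2K+4$. From the second round on, all incumbents hold at least $M+12$. Spenders then always beat savers, and savers always end at $K$. Consider a pair of incumbents whose urgencies agree across the copies and are not $\mathsf D$. It contributes nothing unless both are spenders. In that case their balances $z_i$ are $M+12$ and $K$ in some order, so the contribution is at most $4$.

Let $t\ge2$, and take an incumbent whose balances differ at the start of round $t$ but whose urgencies agreed in round $t-1$. She was not a saver in round $t-1$. Condition on everything before the urgency update. In round $t$, she is a spender with probability at most $\eta+\theta$, and has level $\mathsf D$ with probability at most $\theta$. She meets level $\mathsf D$ with probability at most $2\zeta$, since its stationary mass is below $\zeta$. By (2),

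$$\mathbb ED^k_{t+1}\le\tfrac12\,\mathbb ED^k_t+C\,\mathbb ED^u_{t-1}.$$

Therefore $\mathbb E(D^k_t+D^u_t)\le CN^{2/3}\exp(-ct)$.

At least $N(K-\bar k)/K$ agents are eligible in each last pass. By symmetry of the matching and of the serving order, the third stopping event has probability at most $C\,\mathbb E(D^u_t+D^k_t+D^k_{t+1})/N$ in round $t$. These probabilities sum to $O(N^{-1/3})$. With probability $1-o(1)$, the coupling has not stopped by time $T$ and the configurations coincide. From then on, run them identically. ∎

### A.6 Complete derivations for Theorems 4.2 and 4.3

*Proof of Theorem 4.2.* We use Le Cam's two-point method [13]. By conditioning on her random seed, we may assume that the learner is deterministic. Let $I$ be a small interval around $\bar k(\mu_{f_0})$.

**Step 1: two instances.** Let $\Delta$ be small, with $N\Delta^2$ large. By property 1, there are $f_-<f_0<f_+$ such that

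$$\Delta\le|f_\pm-f_0|\le3\Delta,\qquad \bar k(\mu_{f_-})=\bar k(\mu_{f_+})\in\tfrac1N\mathbb Z.$$

Form the two instances, with the newcomer starting at $(\mathsf A,K)$. At $(\mathsf Z,K)$, the bids $M-2$ and $M-3$ both lead to $(\mathsf A,K)$. Their Q-values therefore differ by $\gamma[M-2]-\gamma[M-3]$. Property 1 gives $\|Q^*_+-Q^*_-\|_\infty\ge c\Delta$.

If the newcomer's two histories can be coupled to agree with probability $p_0$, the triangle inequality yields

$$\max_\pm\ \mathbb E_\pm\|\hat Q-Q^*_\pm\|_\infty\ge\tfrac12\,p_0\,c\Delta. \tag{8}$$

Near $\mu_{f_0}$, all winning probabilities and the fractional part of the dividend are bounded away from $0$ and $1$. Moving the distribution by $d$ thus changes the law of one round's outcome and dividend by at most $Cd^2$ in Kullback–Leibler (KL) divergence.

Suppose $N_s\le c_1\log N$, and take $\Delta=\epsilon/\sqrt{N_s}$ with $\epsilon$ small. The chain rule, Pinsker's inequality and Lemma 4.1(d) give $p_0\ge\frac12$, which proves the theorem in this range. For larger $N_s$, it suffices to couple the entire infinite histories with constant probability when

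$$\Delta=\epsilon_1/\sqrt{\log N},$$

for some fixed $\epsilon_1>0$. We do this next.

**Step 2: a common fluctuation.** Normalize $\ell e=1$. By property 3, some multiple $w$ of $\mathbf 1_{(\mathsf B,k)}-\mathbf 1_{(\mathsf Y,k)}$ has $\ell w=1$. Let $\sigma=H/\sqrt N$, where $H$ is a constant chosen below.

Whatever she bids, the newcomer loses the first round with probability at least $\nu[K]/2-O(1/N)$. By Lemma 4.1(b), with probability bounded below, she loses and the distribution before the urgency update is within $C/\sqrt N$ of its mean field value.

The urgency updates are independent. Their centered effect, scaled by $\sqrt N$, converges to a Gaussian vector. The support of this Gaussian contains the line through $w$, because a positive fraction of agents have level $\mathsf A$ and new balance $k$, and these can move to either $\mathsf B$ or $\mathsf Y$.

Hence, for large $N$, the following event has probability at least some $p_H>0$ in each instance: the newcomer loses, moves to $(\mathsf Y,K)$, and

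$$\|\hat\mu_1-\mu_{f_\pm}-\sigma w\|\le C/\sqrt N,$$

with $C$ independent of $H$. Condition on this event and restart the clock. Her histories so far agree.

**Step 3: a common path.** Fix a small $\epsilon>0$. In Steps 3 and 4, the constants $c,C$ do not depend on $\epsilon$. Let $T_1$ be the first $t$ with $\sigma\lambda^t\ge\epsilon$, so that $T_1\le\frac12\log N$ for large $N$. By property 4, choose $n\ge1$ such that $\|h(z)-\mu^\circ\|\le\epsilon$ for all $z\ge\epsilon\lambda^n$. Put $T=\lceil\log^2N\rceil$.

We claim that, for suitable $H$ and $\epsilon_1\le\epsilon$ and all large $N$, each instance satisfies $\|\hat\mu_t-m_t\|\le d_t$ for all $t\le T$ with probability at least $1-2\epsilon$, where:

| Time | $m_t$ | $d_t$ |
|---|---|---|
| $t<T_1$ | $\mu_{f_0}$ | $C(\Delta+\sigma\lambda^t)$ |
| $T_1\le t<T_1+n$ | $h(\sigma\lambda^t)$ | $2\epsilon/n$ |
| $t\ge T_1+n$ | $\mu_N^\circ$ | $C\epsilon\exp(-c(t-T_1-n))+N^{-1/3}$ |

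Apply Lemma A.1 at $\mu_{f_\pm}$. Renormalizing $w$ there adds $O(\sigma\Delta)=o(\sigma)$ to the initial error. The remaining weighted noise has expectation at most $C\sigma/H$, by Lemma 4.1(b). So for any prescribed accuracy, a large $H$ makes the noise condition of Lemma A.1(b) hold with probability at least $1-\epsilon$.

Property 2 gives $\lambda_{f_\pm}=\lambda+O(\Delta^2)$, and hence

$$(\lambda_{f_\pm}/\lambda)^t=1+O(\epsilon_1^2)\qquad\text{for }t\le T_1. \tag{9}$$

The first row follows. We also have $\sigma2^{T_1}\to0$. By (9) and the continuity in Lemma A.1, taking $H$ large and $\epsilon_1$ small gives

$$\|\hat\mu_{T_1}-h(\sigma\lambda^{T_1})\|\le\epsilon/(nL^n).$$

With probability $1-o(1)$, all noise terms up to time $T$ are at most $N^{-2/5}$. The Lipschitz bound then gives the second row, and places $\hat\mu_{T_1+n}$ within $4\epsilon$ of $\mu_N^\circ$. Contraction gives the third row.

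**Step 4: the newcomer's information.** Let $R$ be the law of her history up to time $T$ when she faces $\mathrm{MDP}(\gamma(m_t),s(m_t))$ in round $t$. This law is the same for both instances.

Alongside either economy, run a shadow learner who faces $\mathrm{MDP}(\gamma(\tilde\mu_t),s(\tilde\mu_t))$. Here $\tilde\mu_t=\hat\mu_t$ if $t<T_1$ and $\|\hat\mu_t-m_t\|\le d_t$, and $\tilde\mu_t=m_t$ otherwise. By Step 3 and Lemma 4.1(c), the shadow and the newcomer can be coupled to disagree with probability at most

$$2\epsilon+C\sum_{t=T_1}^{T}d_t+\frac{CT}{\sqrt N}\le C\epsilon+o(1).$$

By convexity and the chain rule, the KL divergence of the shadow's history from $R$ is at most

$$C\sum_{t<T_1}d_t^2\le C(\Delta^2\log N+\epsilon^2)\le C\epsilon^2.$$

By Pinsker's inequality, both conditional history laws are within $C\epsilon+o(1)$ of $R$ in total variation.

Couple the two histories maximally, and draw the configurations at time $T$ from their conditional laws. With probability at least $1-C\epsilon-o(1)$, the histories agree and both populations are within $2N^{-1/3}$ of $\mu_N^\circ$. Lemma A.2 extends the agreement to all times. For small $\epsilon$, the infinite histories thus agree with conditional probability at least $\frac12$.

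Removing the conditioning of Step 2 gives $p_0\ge p_H/2$. Now (8) gives the lower bound $c/\sqrt{\log N}$ for every $N_s$. ∎

*Proof of Theorem 4.3.* At $\mu^\circ$, the $\mathsf Z$ agents hold $K$ and bid $M$, so $\gamma[M+1]>\gamma[M]$. Since the dividend exceeds $M+12$, both bids lead from $(\mathsf Z,K)$ to $(\mathsf A,K)$. Hence $\pi$ is not optimal against $\mu^\circ$.

Take either instance from Steps 2 and 3, whose dividend is below $M+1$. With probability bounded below, the population enters any prescribed small neighborhood of $\mu^\circ$ by round $T_1+n+1\le\log N$. By contraction, it stays within $\epsilon$ of $\mu^\circ$ as long as each noise term is below a fixed constant. By Lemma 4.1(b) and a union bound, this holds for $\exp(cN)$ rounds with probability $1-o(1)$. ∎
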